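# Tomographic Reconstruction of Quantum Metrics and of Their Potential Functions at Generic Pairs of States: the $q$-$z$ Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring a single copy of two quantum states produces two probability vectors. We ask which quantum metrics and which $q$-$z$-relative entropies are determined by the set of all such tomograms, when neither the measurements nor the dimension are disclosed. All states are invertible and finite-dimensional. Two outcomes are known to determine the Umegaki relative entropy and the Kubo-Mori metric, and we show that in general they determine no other monotone metric and no $q$-$z$-relative entropy. Our main result is that, at a generic pair of states, three outcomes determine every monotone metric, as well as the Petz and sandwiched Rényi relative entropies. More precisely, they determine the $q$-$z$-relative entropies with $z\in\{1,|q|,|1-q|\}$. This list is optimal. In every dimension $n\ge4$, each remaining member of the family is undetermined on a nonempty open set of pairs, however many outcomes are allowed.

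## 1 Introduction

In classical Information Geometry, metrics and divergences are computed from probability distributions, which are what an experiment records. Their quantum counterparts are computed from density matrices, and there are many of them. The monotone metrics were classified by Petz [18]. The $q$-$z$-relative entropies of [3] were used as potential functions for a two-parameter family of metrics by Ciaglia, Di Cosmo, Laudato, Marmo, Mele, Ventriglia and Vitale [6]. A quantum experiment, however, still records only probability distributions, called tomograms. It is therefore natural to ask which of these objects can be reconstructed from tomograms.

The tomographic reconstruction of quantum metrics was developed in [15, 13], where the choice of a metric is tied to the choice of a tomographic scheme. Its study for the $q$-$z$ family is proposed at the end of [6]. Here we pose the question in a form that involves no scheme. We are given all the pairs of probability vectors that can be obtained from two states by measuring a single copy. We are told neither which measurement produced which pair, nor the dimension of the system. These are exactly the data that decide how informative the states are for classical decision problems [11].

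Few quantities are known to be determined by these data. The Bures metric is the largest Fisher-Rao metric of a tomogram [5], and the fidelity has a similar description. Frenkel's integral formula [8] expresses the Umegaki relative entropy through two-outcome tomograms. Hirche and Tomamichel [10] built Rényi divergences from the same data, but these give the Petz and sandwiched divergences only after regularization over many copies. The optimal binary tests generate the minimal sufficient Jordan algebra [14], but this statement requires the tests to be known as operators. Finally, an inclusion between sets of tomograms need not come from a positive map [16].

We show that, at generic pairs, a third outcome is enough to reach all monotone metrics and both the Petz and the sandwiched divergences. We also show that further outcomes add no new member of the $q$-$z$ family.

The paper has two parts, preceded by the definitions and the main theorem in Section 2. The first part concerns what can be reconstructed: Section 3 treats two outcomes and Section 4 treats three. The second part concerns what cannot. In Section 5 we associate with certain pairs an *exterior square* which has the same tomograms. We compare the relative entropies of the two pairs for four levels in Section 6, and for $n$ levels in Section 7. Section 8 contains some open questions, and the Appendix contains a trace computation.

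## 2 Tomograms, metrics and $q$-$z$-relative entropies

Let $\mathcal S_n$ be the manifold of invertible density matrices on $\mathbb C^n$. By a *pair* we mean an element of $\mathcal S_n\times\mathcal S_n$ for some $n$.

The *pencil* of two Hermitian matrices $a,b$ consists of their real combinations $x=\xi a+\eta b$. If $a',b'$ are two other Hermitian matrices, $x'$ denotes the combination with the same coefficients. We write $x_+$ for the positive part of $x$.

**Definition 1.** The set of $r$-outcome tomograms of $(\rho,\sigma)$ is
$$
\mathcal T_r(\rho,\sigma)=\Big\{(\operatorname{Tr}M_j\rho,\ \operatorname{Tr}M_j\sigma)_{j=1}^r:\ M_j\ge0,\ \sum_jM_j=1\Big\}.
$$
A function $F$ of pairs is *determined by $\mathcal T_r$ at* $(\rho,\sigma)$ if $F(\rho',\sigma')=F(\rho,\sigma)$ for every pair $(\rho',\sigma')$, of any finite dimension, with $\mathcal T_r(\rho',\sigma')=\mathcal T_r(\rho,\sigma)$.

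The set $\mathcal T_r$ is compact and convex, so it is equivalent to its support function. For $\ell_1,\dots,\ell_r$ in the pencil, this function is
$$
N(\ell_1,\dots,\ell_r)=\max_M\sum_j\operatorname{Tr}M_j\ell_j=\min\{\operatorname{Tr}Y:\ Y\ge\ell_j\text{ for all }j\}.\tag{2.1}
$$
The second equality is the duality theorem of [22]. Optimal $M$ and $Y$ satisfy
$$
M_j(Y-\ell_j)=0\qquad\text{for all }j.\tag{2.2}
$$
Knowing $\mathcal T_2$ amounts to knowing $N(0,x)=\operatorname{Tr}x_+$ on the pencil, and $\mathcal T_{r+1}$ determines $\mathcal T_r$.

If $\rho=\sum_\mu\lambda_\mu\Pi_\mu$, a normalized monotone metric has the form [18]
$$
g_\rho(y,y)=\sum_{\mu,\nu}K(\lambda_\mu,\lambda_\nu)\operatorname{Tr}(\Pi_\mu y\Pi_\nu y).\tag{2.3}
$$
Here $K$ is continuous, symmetric and homogeneous of degree $-1$, with $K(1,1)=1$. We regard the metric as the function $g_\rho(\sigma-\rho,\sigma-\rho)$ of the pair, and put $k(t)=(t-1)K(t,1)$. The Kubo-Mori metric is the one with $k(t)=\log t$.

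For $z>0$ and real $q\ne0,1$, the $q$-$z$-relative entropy in the normalization of [6] is
$$
S_{q,z}(\rho|\sigma)=\frac{1-\operatorname{Tr}(\rho^\alpha\sigma^\beta)^z}{q(1-q)},\qquad\alpha=\frac qz,\quad\beta=\frac{1-q}z .\tag{2.4}
$$
It carries the same information as the corresponding Rényi divergence. The line $z=1$ is the Petz family, and $z=q$ is the sandwiched family. The line $z=1-q$ is the sandwiched family with the two states exchanged.

The metric generated by $S_{q,z}$ has the form (2.3), with [6, 21]
$$
k(t)=\frac z{q(1-q)}\,\frac{(t^\alpha-1)(t^\beta-1)}{t^{\alpha+\beta}-1}.\tag{2.5}
$$

**Theorem.**

1. *Let $n\ge3$, and let $F$ be any $S_{q,z}$, or any normalized monotone metric other than the Kubo-Mori metric. There is a nonempty open subset of $\mathcal S_n\times\mathcal S_n$ on which $F$ is not determined by $\mathcal T_2$.*

2. *For $n\ge2$, let $\mathcal G_n\subset\mathcal S_n\times\mathcal S_n$ be the open set of full measure given in Definition 2. At every pair in $\mathcal G_n$, the set $\mathcal T_3$ determines every monotone metric and every $S_{q,z}$ with $z\in\{1,|q|,|1-q|\}$.*

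3. *Let $n\ge4$ and $z\notin\{1,|q|,|1-q|\}$. For every pair in a nonempty open subset of $\mathcal S_n\times\mathcal S_n$, there is a pair of dimension $n(n-2)$ with the same $\mathcal T_r$ for all $r$ and a different value of $S_{q,z}$.*

## 3 Two outcomes

Frenkel's formula [8], in the form given in [10], reads
$$
\operatorname{Tr}\rho(\log\rho-\log\sigma)=\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-t\sigma)_+}{t}+\frac{\operatorname{Tr}(\sigma-t\rho)_+}{t^2}\Big)dt .
$$
Hence $\mathcal T_2$ determines the Umegaki relative entropy of any two states in the pencil. It therefore also determines the Kubo-Mori metric, which is the Hessian of this entropy. To exclude the other metrics we use one of the isospectral flows of [1].

**Proof of part 1 of the Theorem.** Keep $\rho$ fixed and let $\dot\sigma=i[\rho,\sigma^2]$. For $x=\sigma+s\rho$ with $s\neq0$, we have $\dot x=(i/s)[x,\sigma^2]$. Thus the flow preserves the spectrum of every element of the pencil, and it preserves $\mathcal T_2$. It suffices to show that $\dot F$ does not vanish identically.

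Let $F$ have the form (2.3), and work in an eigenbasis of $\rho$. Suppose that the off-diagonal entries of $\sigma$ are confined to the first $3\times3$ block. From $\dot\sigma_{\mu\nu}=i(\lambda_\mu-\lambda_\nu)(\sigma^2)_{\mu\nu}$ we get
$$
\dot F=4\big[k(\lambda_1/\lambda_2)+k(\lambda_2/\lambda_3)+k(\lambda_3/\lambda_1)\big]\operatorname{Im}(\sigma_{12}\sigma_{23}\sigma_{31}).\tag{3.1}
$$
Since $k(1/t)=-k(t)$, this vanishes identically only if $k(st)=k(s)+k(t)$. Continuity and the normalization then give $k=\log$.

For $F=S_{q,z}$, write $\sigma=\rho+\epsilon y$, so that $\dot y=i[\rho^2,y]+i\epsilon[\rho,y^2]$. The first term is a unitary rotation fixing $\rho$, and does not change $F$. Hence the term of order $\epsilon^3$ in $\dot F$ is one half of (3.1), with $k$ given by (2.5). As $t\to\infty$, that function is asymptotic to a constant times a power of $t$, so it is not the logarithm. ∎

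## 4 Three outcomes

A third outcome lets us measure a spectral projection first, and then perform a binary test inside its range. We will combine this with analytic continuation along the pencil.

Throughout this section, $x_s=b-sa$ with $a,b>0$. By Rellich's theorem [12], the eigenvalues $\lambda_\mu(s)$ and the eigenvectors of $x_s$ can be chosen analytic on the real line.

### 4.1 Generic pairs

**Definition 2.** Positive definite $n\times n$ matrices $(a,b)$ are *nondegenerate* if $\det x_s$ has $n$ distinct roots and $\det(w-x_s)$ has the full symmetric group $\mathfrak S_n$ as its Galois group over $\mathbb C(s)$.

The set $\mathcal G_n$ consists of the pairs $(\rho,\sigma)$ such that $\sigma$ has simple spectrum and the compression of $(\rho,\sigma)$ to the span of each nonempty set of eigenvectors of $\sigma$ is nondegenerate.

**Proposition 1.** *The set $\mathcal G_n$ is open and has full measure.*

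**Proof.** The Galois group is $\mathfrak S_n$ exactly when the resolvent
$$
\prod_{\pi\in\mathfrak S_n}\Big(w-\sum_\mu u_\mu\lambda_{\pi(\mu)}(s)\Big)
$$
is irreducible. This is a polynomial in $(w,u,s)$, monic in $w$, whose coefficients are polynomials in the entries of $a,b$. Hence nondegeneracy is a Zariski open condition.

To see that it can be satisfied, take diagonal $a,b$ such that the lines $b_{\mu\mu}-sa_{\mu\mu}$ have distinct zeros and cross pairwise at distinct values of $s$. Add a small $\epsilon$ to all off-diagonal entries of $b$. The crossing of the lines $\mu,\nu$ then splits into two simple branch points with monodromy $(\mu\,\nu)$, and these transpositions generate $\mathfrak S_n$.

Thus, in an eigenbasis of $\sigma$, each of the finitely many conditions defining $\mathcal G_n$ excludes a proper algebraic set. ∎

The next proposition describes the spectral information contained in two outcomes.

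**Proposition 2.** *Let $(a,b)$ be nondegenerate. Let $a',b'>0$ have any size, and suppose that $\operatorname{Tr}x'_+=\operatorname{Tr}x_+$ on the pencil. Then there are constants $c_i>0$ with $\sum_ic_i=1$ such that the eigenvalues of each $x'$ are the products of the $c_i$ with the eigenvalues of $x$.*

**Proof.** Each analytic eigenvalue of $x_s$ or $x'_s$ has a negative derivative bounded away from zero. It therefore has exactly one real zero, which is simple. Label the eigenvalues of $x_s$ so that $\lambda_\mu(t_\mu)=0$ with $t_1>\dots>t_n$, and put $t_{n+1}=-\infty$.

The zeros are exactly the points where $\operatorname{Tr}(x_s)_+$ is not differentiable, so they are the same for both pencils. Let $B_\mu$ be the multiset of analytic eigenvalues of $x_s'$ that vanish at $t_\mu$. Comparing the two traces on the intervals $(t_{j+1},t_j)$ shows that the sum of $B_\mu$ is identically $\lambda_\mu$.

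Let $\mathsf G$ be the Galois group over $\mathbb C(s)$ of the field generated by the eigenvalues of both pencils. It maps onto $\mathfrak S_n$. We claim that $\pi B_\mu=B_{\pi(\mu)}$ for all $\pi\in\mathsf G$.

On $(t_{j+1},t_j)$, the union $B_1\cup\dots\cup B_j$ is the unique submultiset of eigenvalues with maximal sum. If $\pi$ preserves $\{1,\dots,j\}$, it fixes this sum, and so it preserves the union.

Now suppose that $\pi$ induces the transposition $(j\ \,j{+}1)$. Then it preserves $B_j\cup B_{j+1}$ and every other $B_i$. It sends $B_{j+1}$ to a submultiset of $B_j\cup B_{j+1}$ with sum $\lambda_j$, and by the same maximality this submultiset is $B_j$. Such elements, together with the kernel of $\mathsf G\to\mathfrak S_n$, generate $\mathsf G$. This proves the claim.

It follows that the polynomial
$$
\prod_\mu\prod_{\lambda'\in B_\mu}\big(w-\lambda'/\lambda_\mu\big)
$$
has coefficients in $\mathbb C(s)$. For complex $s$, its roots are bounded by $\|x_s'\|\,\|x_s^{-1}\|$. Hence the coefficients can have poles only at the $t_\mu$, and have none at infinity. They are also bounded for real $s$ near each $t_\mu$, by the definition of $B_\mu$. Thus they are constant.

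The ratios $\lambda'/\lambda_\mu$ are therefore positive constants, and by transitivity of $\mathsf G$ they form the same multiset for every $\mu$. Homogeneity and continuity extend the conclusion from the $x_s$ to the whole pencil. ∎

### 4.2 Reconstruction

**Definition 3.** We call $(a',b')$ an *$m$-fold multiple* of $(a,b)$ if
$$
\det\big(y'+\phi(x')\big)=\det\big(y+\phi(x)\big)^m\tag{4.1}
$$
for all $x,y$ in the pencil and all polynomials $\phi$.

In that case $x$ and $x'$ have the same eigenvalues, so (4.1) holds for all functions $\phi$.

**Proposition 3.** *Let $(\rho,\sigma)\in\mathcal G_n$, and let $(\rho',\sigma')$ be any pair with the same $\mathcal T_3$. Then*
$$
(\rho',\sigma')=\bigoplus_c\,(c\,a_c,\ c\,b_c),\qquad\sum_cc\,m_c=1,
$$
*where $c$ runs over finitely many positive numbers and $(a_c,b_c)$ is an $m_c$-fold multiple of $(\rho,\sigma)$.*

**Proof.** Put $(a,b)=(\rho,\sigma)$, and let $c_i$ be given by Proposition 2. Call a real number $s$ *regular* if the following two conditions hold:

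- the numbers $c\lambda_\mu(s)$, where $c$ runs over the distinct values of the $c_i$, are distinct and nonzero;
- every compression of $(a,b)$ to a set of eigenvectors of $x_s$ is nondegenerate.

The second condition holds at $s=0$. By analyticity, all $s$ outside a discrete set are regular.

For $I\subset\{1,\dots,n\}$, let $\Pi_I$ be the spectral projection of $x_s$ for the eigenvalues $\lambda_\mu$ with $\mu\in I$. Let $\Pi'_I$ be that of $x'_s$ for the corresponding eigenvalues $c_i\lambda_\mu$. A subscript $I$ on a matrix denotes the compression to the range of the appropriate projection.

*Step 1: the spectra of all compressions.* Let $s\in(t_{j+1},t_j)$ be regular, and take $I=\{1,\dots,j\}$. The optimal measurements for $N(0,x_s,x_s)$ are exactly those with $M_2+M_3=\Pi_I$. The directional derivative of a support function is the support function of the exposed face, and so
$$
\lim_{\epsilon\downarrow0}\frac{N(0,x_s,x_s+\epsilon y)-N(0,x_s)}\epsilon=\operatorname{Tr}(y_I)_+ .\tag{4.2}
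$$
The same formula holds for the primed pair. Thus Proposition 2 applies to the two compressed pencils. Its constants are again the $c_i$, as one sees from the power sums of the eigenvalues at $y=x_s$. Hence
$$
\operatorname{Tr}(\Pi'_Iy')^l=\Big(\sum_ic_i^l\Big)\operatorname{Tr}(\Pi_Iy)^l\qquad(l\ge1)\tag{4.3}
$$
for all $y$ in the pencil.

By Lagrange interpolation, the entries of $\Pi_I$ and $\Pi_I'$ lie in the field $\mathbb C(s,\lambda_1,\dots,\lambda_n)$. Its Galois group $\mathfrak S_n$ acts on them by permuting the sets $I$. Therefore (4.3) holds for every $I$ and every regular $s$.

*Step 2: the direct sum.* Take a regular $s<t_n$, so that $x=x_s>0$. Let $D_\mu=x'_{\{\mu\}}/\lambda_\mu$. Its eigenvalues are the $c_i$.

Apply (4.3) with $I=\{\mu\}$ and $l=2$ to $y-(y_{\mu\mu}/\lambda_\mu)x$. This gives $y'_{\mu\mu}=y_{\mu\mu}D_\mu$ for the diagonal blocks.

Next let $I=\{\mu,\nu\}$ and $Z=D_\mu^{-1/2}y'_{\mu\nu}D_\nu^{-1/2}$. The matrix $(y'-\tau x')_I$ is singular exactly when
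$$
(y_{\mu\mu}-\tau\lambda_\mu)(y_{\nu\nu}-\tau\lambda_\nu)
$$
is an eigenvalue of $ZZ^*$. By (4.3), it is singular exactly when this number equals $|y_{\mu\nu}|^2$. The number takes every nonnegative value as $\tau$ varies, so $ZZ^*=Z^*Z=|y_{\mu\nu}|^2$.

The case $l=2$ of (4.3) now gives
$$
\operatorname{Tr}(D_\mu ZD_\nu Z^*)=|y_{\mu\nu}|^2\sum_ic_i^2 .
$$
Together, these identities say that $D_\mu Z-ZD_\nu$ has zero Hilbert-Schmidt norm. Hence $D=\bigoplus_\mu D_\mu$ commutes with the whole primed pencil.

Since $D$ is a polynomial in $x'_s$, it lies in the center of the algebra generated by that pencil. Its spectrum is fixed, so $D$ is constant on an interval of regular values of $s$. From now on we keep $s$ in such an interval.

Restrict the primed pencil to the eigenspace $D=c$ and divide it by $c$. Denote the result by $\bar y$, and let $m=m_c$ be the multiplicity of $c$ among the $c_i$. By (4.3), $\det(w-\bar y_I)$ is a product of $m$ of the irreducible polynomials $\det(w-(c_i/c)y_I)$. Comparing the largest and the smallest roots at $y=x$ forces $c_i=c$ in every factor. Thus
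$$
\det(w-\bar y_I)=\det(w-y_I)^m.\tag{4.4}
$$

*Step 3: arbitrary diagonal shifts.* Take $y=a$. Let $\phi$ denote the operator that multiplies the block $\mu$ by a variable $\phi_\mu$. We prove the following by induction on $|I|$: for each $\mu\in I$, the Schur complement of $\bar y_I+\phi$ onto the block $\mu$ is a scalar, equal to the corresponding Schur complement of $y_I+\phi$.

The case $|I|=1$ follows from (4.4). For the inductive step, put $H=I\setminus\{\mu\}$ and
$$
R=\det(y_H+\phi)\Big[\bar y_{\mu H}(\bar y_H+\phi)^{-1}\bar y_{H\mu}-y_{\mu H}(y_H+\phi)^{-1}y_{H\mu}\cdot1\Big].
$$
For $\nu\in H$, block inversion and the induction hypothesis for $H$ give
$$
(\bar y_H+\phi)^{-1}=\big((\bar y_{H\setminus\nu}+\phi)^{-1}\oplus0\big)+\frac{\det(y_{H\setminus\nu}+\phi)}{\det(y_H+\phi)}\,X,
$$
where $X$ does not depend on $\phi_\nu$. There is an analogous formula for $y$. The contributions of the first terms to $R$ cancel, by the induction hypothesis for $I\setminus\{\nu\}$. Thus $R$ does not depend on $\phi_\nu$. As $\nu$ is arbitrary, $R$ is constant.

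The characteristic polynomial of the pencil compressed to $I$ is irreducible. We can therefore choose a real shift $\phi=w+\tau x$ for which $y_I+\phi$ is singular and $y_H+\phi$ is invertible. By (4.4), $\bar y_H+\phi$ is invertible and the kernel of $\bar y_I+\phi$ has dimension at least $m$. Both Schur complements then vanish, so $R=0$. This completes the induction.

Multiplying successive Schur complements gives (4.1) for $y=a$ and $x=x_s$. By rescaling, and by absorbing multiples of $x$ into $\phi$, it holds for all $y$ and for an open cone of $x$. For fixed polynomial $\phi$ it is a polynomial identity, so it holds for all $x$. ∎

**Proof of part 2 of the Theorem.** Let $(a',b')$ be an $m$-fold multiple of $(a,b)$, and let $\psi$ be a positive function.

Take $\phi=-w/\psi$ in (4.1). It follows that $\psi(x')y'$ has the same eigenvalues as $\psi(x)y$, each repeated $m$ times. Hence $\operatorname{Tr}(a^\alpha b^\beta)^z$ is multiplied by $m$ whenever $\alpha=\pm1$ or $\beta=\pm1$. Polarizing $\operatorname{Tr}(\psi(a)y)^2$ in $\psi$ shows that each trace in (2.3) is also multiplied by $m$.

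Next take $\phi=-w+\epsilon\psi$, and differentiate the logarithm of (4.1) at $\epsilon=0$. This gives
$$
\operatorname{Tr}\psi(x')(y'-w)^{-1}=m\operatorname{Tr}\psi(x)(y-w)^{-1}.
$$
Taking residues, we obtain
$$
\operatorname{Tr}\psi(x')h(y')=m\operatorname{Tr}\psi(x)h(y)\tag{4.5}
$$
for all functions $h$. This covers the case $z=1$.

The metric and the trace functional in (2.4) are additive over direct sums and homogeneous of degree one in the pair. The result now follows from Proposition 3, because $\sum_ccm_c=1$. ∎

**Remark 1.** The Chernoff and Hoeffding exponents of quantum hypothesis testing are functions of the Petz divergences [4]. The strong converse exponent is a function of the sandwiched divergences [17]. These exponents are defined through collective measurements on many copies. At every pair in $\mathcal G_n$, they are nevertheless fixed by three-outcome measurements on one copy.

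## 5 Unfolding of a pair and its exterior square

We now construct different pairs with the same tomograms. The construction adapts three classical ideas: Pincus's determining function [19], the spin Calogero-Moser coordinates of [9], and tensor operations on instanton data [2, 7]. No results from these works are needed below.

### 5.1 The construction

Fix $n\ge4$, and put $m=n-2$. Let $W=\mathbb C^n$ with $J=\operatorname{diag}(-1,1,\dots,1)$, and let $W'=\Lambda^2W$ with $J'=\Lambda^2J$. For an operator $X$ on $W$, define $\gamma(X)$ on $W'$ by
$$
\gamma(X)(u\wedge v)=Xu\wedge v+u\wedge Xv .
$$

**Definition 4.** A *framed pair* over $(W,J)$ consists of Hermitian operators $a,b$ on a finite-dimensional Hilbert space $\mathcal K$ and a linear map $\Psi:\mathcal K\to W$ such that
$$
i[a,b]=\Psi^*J\Psi .
$$
We put $\Phi=-i\Psi^*J$, so that $[a,b]=\Phi\Psi$. The *determining function* is
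$$
E(\zeta,w)=1+\Psi(\zeta-a)^{-1}(w-b)^{-1}\Phi .
$$
The *cyclic part* is the smallest subspace that contains $\Psi^*W$ and is invariant under $a$ and $b$. The framed pair is *cyclic* if this subspace is $\mathcal K$.

The same definitions apply over $(W',J')$. On the orthogonal complement of the cyclic part, $\Psi$ vanishes and $a,b$ commute.

Let $\omega$ be a word in two letters. Repeated use of $ba=ab-\Phi\Psi$ expresses $\Psi\,\omega(a,b)\Phi$ as a universal polynomial in the Taylor coefficients $\Psi a^jb^l\Phi$ of $E$ at infinity. Hence the inner products of the vectors $\omega(a,b)\Psi^*e$, with $e\in W$, are polynomials in these coefficients. In particular, $E$ determines the cyclic part up to unitary equivalence.

We unfold a framed pair over $(W,J)$ as follows. Choose an orthonormal eigenbasis $u_\mu$ of $a$, with eigenvalues $\lambda_\mu$, that diagonalizes the compression of $b$ to each eigenspace. With $v_\mu=\Psi u_\mu$, we have
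$$
v_\mu^*Jv_\nu=i(\lambda_\mu-\lambda_\nu)b_{\mu\nu}.\tag{5.1}
$$
Each $v_\mu$ is $J$-null. Null subspaces of $J$ have dimension at most one, so $v_\mu$ and $v_\nu$ are linearly dependent whenever $\lambda_\mu=\lambda_\nu$.

If $v_\mu\ne0$, the vectors $v_\mu$ and $Jv_\mu$ are orthogonal, and $J=1$ on their orthogonal complement. Identify this complement isometrically with $\mathbb C^m$, and define
$$
V_\mu:\mathbb C^m\to W',\qquad V_\mu e=v_\mu\wedge e .
$$
This map is injective. If $v_\mu=0$, put $V_\mu=0$.

In an orthonormal basis that begins with multiples of $v_\mu$ and $Jv_\mu$, one checks directly that
$$
V_\mu V_\mu^*J'=\gamma(v_\mu v_\mu^*J),\qquad V_\mu^*J'V_\nu=0\ \text{ if }\lambda_\mu=\lambda_\nu.\tag{5.2}
$$

**Definition 5.** The *exterior square* of $(a,b,\Psi)$ acts on $\bigoplus_\mu\mathbb C^m$. It is given by $\Psi'=(V_1,V_2,\dots)$ and
$$
a'=\bigoplus_\mu\lambda_\mu1_m,\qquad b'_{\mu\mu}=b_{\mu\mu}1_m,\qquad b'_{\mu\nu}=\frac{-i\,V_\mu^*J'V_\nu}{\lambda_\mu-\lambda_\nu}.
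$$
Off-diagonal blocks with $\lambda_\mu=\lambda_\nu$ are set to zero.

By (5.2), this is a framed pair over $(W',J')$.

**Proposition 4.** *The exterior square has the following properties.*

1. *Its determining function is $E'=\Lambda^2E$.*
2. *For every polynomial $\phi$, we have $\det(b'+\phi(a'))=\det(b+\phi(a))^m$. In particular, each $x'$ has the eigenvalues of $x$, repeated $m$ times.*
3. *If $(a,b,\Psi)$ is cyclic, then so is its exterior square, and $\det(a'+\phi(b'))=\det(a+\phi(b))^m$.*

**Proof.** For the first two statements, we may assume that the $\lambda_\mu$ are distinct. Indeed, we can move them slightly while keeping $v_\mu$ and $b_{\mu\mu}$ fixed, and define $b$ by (5.1). Both framed pairs then vary continuously.

*Statement 1.* Fix a large $w$. Let $\varphi_\mu$ be the rows of $\Phi$, and let $r_\mu$ be the rows of $(w-b)^{-1}\Phi$. Then
$$
E=1+\sum_\mu\frac{v_\mu r_\mu}{\zeta-\lambda_\mu},\qquad(w-b_{\mu\mu})\,r_\mu=\varphi_\mu\Big(1+\sum_{\nu\ne\mu}\frac{v_\nu r_\nu}{\lambda_\mu-\lambda_\nu}\Big).
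$$
Since $\varphi_\mu v_\mu=0$, these equations say that $L_\mu E$ is regular at $\zeta=\lambda_\mu$, where
$$
L_\mu=1-\frac{v_\mu\varphi_\mu}{(\zeta-\lambda_\mu)(w-b_{\mu\mu})}.
$$
We have $\det L_\mu=1$, so $\det E$ has no poles and equals $1$.

The same computation applies to the exterior square. By (5.2), and because $v_\mu\varphi_\mu$ has rank at most one, the corresponding factor is $\Lambda^2L_\mu$. Thus $(\Lambda^2E)^{-1}E'$ has no poles in $\zeta$. It tends to $1$ at infinity, so it equals $1$.

*Statement 2.* Indices with $v_\mu=0$ split off as direct summands, so we assume that there are none. We treat the $b_{\mu\mu}$ as independent real variables and prove that $\det b'=(\det b)^m$.

Suppose that $b$ is invertible, and let $\Pi$ project onto $\ker b'$. By statement 1, $E'$ is regular at $w=0$, so $\Psi'(\zeta-a')^{-1}\Pi\Phi'=0$. The $V_\mu$ are injective, which gives $\Pi\Phi'=0$ and hence $\Psi'\Pi=0$. It follows that $\ker b'$ is invariant under $a'$ and lies in $\ker\Psi'$. No eigenvector of $a'$ lies in $\ker\Psi'$, so $b'$ is invertible.

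Now fix large values for all diagonal entries except $b_{\mu\mu}$. Then $\det b$ has a single root in $b_{\mu\mu}$. The polynomial $\det b'$ has $m$ roots, all real, because they are the eigenvalues of a Hermitian matrix. By the previous paragraph, they all coincide with the root of $\det b$.

Hence the rational function $\det b'/(\det b)^m$ is independent of every $b_{\mu\mu}$. It tends to $1$ when they all tend to infinity.

*Statement 3.* Suppose that the exterior square is not cyclic. Then $a',b'$ have a joint eigenvector in $\ker\Psi'$. This vector is supported on blocks with a common value of $(\lambda_\mu,b_{\mu\mu})$.

A nonzero combination of the corresponding $u_\mu$ lying in $\ker\Psi$ would be a joint eigenvector of $a,b$, contradicting cyclicity. The corresponding $v_\mu$ span at most a line, so there is only one such block, and $v_\mu\ne0$ for it. This contradicts the injectivity of $V_\mu$.

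Finally, direct multiplication gives
$$
E(\zeta,w)^{-1}=1-\Psi(w-b)^{-1}(\zeta-a)^{-1}\Phi .
$$
Thus the framed pair $(b,-a,\Psi)$ has determining function $E(-w,\zeta)^{-1}$. Its exterior square and $(b',-a',\Psi')$ are both cyclic and have the same determining function. They are therefore unitarily equivalent, and statement 2 applies. ∎

### 5.2 Transport of measurements

We will see that an optimal measurement defines a straight line of framed pairs. The key point is that the exterior square preserves straight lines.

We use the matrix Fejér-Riesz theorem [20, Chapter 6]. It states that a matrix polynomial $h(t)$ that is nonnegative on $\mathbb R$, with $\det h\not\equiv0$, can be written on $\mathbb R$ as $Q(t)^*Q(t)$. Here $Q$ is a square matrix polynomial that is invertible for $\operatorname{Im}t>0$.

**Proposition 5.** *Let $(a+tf,b+tg,\Psi)$ be a framed pair on $\mathbb C^d$ for every real $t$, and suppose that it is cyclic for large $t$. Then there is a family of framed pairs over $(W',J')$ of the form*
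$$
(\hat a+t\hat f,\ \hat b+t\hat g,\ \hat\Psi)
$$
*that is unitarily equivalent to the exterior square for all but finitely many real $t$.*

**Proof.** Let $(A_t,B_t,\Psi_t)$ be the exterior squares. We assume no regularity in $t$. By statement 1 of Proposition 4, the vectors $\omega(A_t,B_t)\Psi_t^*e$ have inner products that are polynomials in $t$. By statement 3, some $md$ of them form a basis at some $t$. Let $\delta(t)$ be their Gram determinant.

In this basis, all the vectors $\omega(A_t,B_t)\Psi_t^*e$ have coordinates in $\delta^{-1}\mathbb C[t]$. They therefore generate a free $\mathbb C[t]$-module of rank $md$, which is invariant under $A_t$ and $B_t$. Take a basis of this module as the columns of a matrix $X(t)$. Outside a finite set, $X$ is invertible and
$$
X^{-1}A_tX,\qquad X^{-1}B_tX,\qquad X^{-1}\Psi_t^*,\qquad X^*X
$$
are polynomials in $t$.

Factor $X^*X=Q^*Q$ by the Fejér-Riesz theorem. Then $U=QX^{-1}$ is unitary. The matrix
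$$
UA_tU^*=Q\,(X^{-1}A_tX)\,Q^{-1}
$$
is rational in $t$ and has no poles in the upper half-plane. It is Hermitian on the real line, so it has no poles in the lower half-plane either. For real $t$, its norm is $\|a+tf\|$. It therefore has no real poles and grows at most linearly, so it is affine in $t$. The same argument applies to $UB_tU^*$.

Finally, $U\Psi_t^*$ is a polynomial. It is bounded on $\mathbb R$, because $\Psi_t\Psi_t^*J'=\gamma(\Psi\Psi^*J)$ by (5.2). Hence it is constant. ∎

By continuity, the identity $E'_t=\Lambda^2E_t$ and the equality of spectra in Proposition 4 hold for this affine family at every real $t$.

**Definition 6.** Positive definite $n\times n$ matrices $(a,b)$ are *Lorentzian* if $i[a,b]$ has one negative and $n-1$ positive eigenvalues.

This is an open condition, and Section 7 gives an example. Lorentzian matrices form a cyclic framed pair with $\Psi$ invertible.

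Each eigenspace of a nonzero element of the pencil is null for $i[a,b]$, so it is one-dimensional. In particular, $a$ and $b$ have simple spectrum, and $\det(b-sa)$ has distinct roots. It follows that the exterior square can be chosen locally as a continuous function of $(a,b)$. By Proposition 4, $a'$ and $b'$ are positive definite.

**Proposition 6.** *Let $(a,b)$ be Lorentzian, with exterior square $(a',b')$. Let $\ell_j$ be distinct elements of the pencil, and suppose that a measurement $M$ and a Hermitian $Y$ satisfy (2.2). Then there are a measurement $M'$ and a Hermitian $Y'$ such that*
$$
M'_j(Y'-\ell'_j)=0,\qquad\operatorname{Tr}M'_jx'=m\operatorname{Tr}M_jx
$$
*for all $x$ in the pencil. In particular, $\operatorname{Tr}Y'=m\operatorname{Tr}Y$. If $M_j$ has rank one, then $M_j'$ has rank at least $m$.*

**Proof.** Let the projections $P_j$ on $\mathcal K\supset\mathbb C^n$ be the minimal Naimark dilation of $M$. Extend $a,b,Y,\Psi$ by zero. Write $\ell_j=\xi_ja+\eta_jb$, and put
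$$
f=-\sum_j\eta_jP_j,\qquad g=\sum_j\xi_jP_j .
$$
Equation (2.2) gives $P_j(Y-\ell_j)=0$, so $Y=ga-fb$. This operator is Hermitian and $f,g$ commute. These two facts together are equivalent to
$$
[a+tf,\,b+tg]=[a,b]\qquad\text{for all }t.
$$
By minimality, $\mathbb C^n$ generates $\mathcal K$ under $f$ and $g$. The resulting framed pairs are therefore cyclic for large $t$, and Proposition 5 applies.

At $t=0$, the determining function shows that the cyclic part $\mathcal H'$ of $(\hat a,\hat b,\hat\Psi)$ is the exterior square $(a',b')$. Comparing spectra shows that $\hat a$ and $\hat b$ vanish on its orthogonal complement.

The commutator of the new family does not depend on $t$. Hence $\hat f,\hat g$ commute, and $Y'=\hat g\hat a-\hat f\hat b$ is Hermitian. It follows that $Y'$ is supported on $\mathcal H'$.

Comparing spectra as $t\to\infty$ shows that $(\hat f,\hat g)$ has the joint eigenvalues of $(f,g)$, repeated $m$ times. Let $P_j'$ be the joint spectral projections, and let $M_j'$ be their compressions to $\mathcal H'$. Then $P_j'Y'=P_j'\ell_j'$, which gives the first identity.

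For the second, consider the eigenvalues of $\xi(f+\epsilon a)+\eta(g+\epsilon b)$ for generic $\xi,\eta$ and small $\epsilon$. The sum of those in the $j$-th cluster has first-order term $\epsilon\operatorname{Tr}P_j(\xi a+\eta b)$. The corresponding sum for the new family is $m$ times as large.

Finally,
$$
E_t(t\zeta,tw)=1+t^{-2}\,\Psi(\zeta-f)^{-1}(w-g)^{-1}\Phi+O(t^{-3}).
$$
Comparing this with $E'_t=\Lambda^2E_t$ gives $\hat\Psi M_j'\hat\Phi=\gamma(\Psi M_j\Phi)$. If $X$ has rank one, then $\gamma(X)$ has rank at least $n-2=m$. ∎

**Proposition 7.** *Let $(\rho,\sigma)=(a,b)$ be a Lorentzian pair. Then $(\rho',\sigma')=(a'/m,\,b'/m)$ is a pair with the same $\mathcal T_r$ for every $r$.*

**Proof.** Let $N'$ be the support function of $(a',b')$. We must show that $N'=mN$, and we may assume that the $\ell_j$ are distinct. Let $M$ and $Y$ be optimal in (2.1). Proposition 6 gives $N'\ge mN$.

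For the reverse inequality we need a matrix $Y'$ that satisfies the constraints in (2.1). We obtain it by adding auxiliary outcomes.

Put $\tilde\ell_j=\ell_j-\theta_jb$, with $\theta_j>0$ small. The roots $s_{j1},\dots,s_{jn}$ of $\det(Y-\tilde\ell_j-sa)$ are positive. They are distinct for all but finitely many $\theta_j$, because $\det(b-sa)$ has distinct roots. Choose the $\theta_j$ so that the elements $\ell_j$ and $\tilde\ell_j+s_{ji}a$ are all distinct. Let $u_{ji}$ be a unit vector in the kernel of $Y-\tilde\ell_j-s_{ji}a$, and set
$$
G=1+\epsilon\sum_{j,i}u_{ji}u_{ji}^* .
$$

Replace $a,b,Y$ by their images under $X\mapsto G^{1/2}XG^{1/2}$. For small $\epsilon>0$, the new matrices $a,b$ are still Lorentzian. The operators
$$
G^{-1/2}M_jG^{-1/2},\qquad\epsilon\,G^{-1/2}u_{ji}u_{ji}^*G^{-1/2}
$$
form a measurement satisfying (2.2), with labels $\ell_j$ and $\tilde\ell_j+s_{ji}a$ respectively.

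Proposition 6 now gives a Hermitian $Y'$, of trace $m\operatorname{Tr}GY$, on the perturbed exterior square. It satisfies
$$
\dim\ker(Y'-\tilde\ell_j'-s_{ji}a')\ge m\qquad(i=1,\dots,n).
$$
These kernels account for all $nm$ eigenvalues of $a'^{-1/2}(Y'-\tilde\ell_j')a'^{-1/2}$. The eigenvalues are therefore positive, and $Y'\ge\tilde\ell_j'$.

Apply (2.1), and let first $\epsilon\to0$ and then $\theta_j\to0$. By continuity, $N'\le m\operatorname{Tr}Y=mN$. ∎

## 6 The four-level case

For $n=4$ the exterior square has eight levels, and we can compare the entire $q$-$z$ family.

**Proposition 8.** *Let $(\rho,\sigma)\in\mathcal S_4\times\mathcal S_4$ be Lorentzian, and let $(\rho',\sigma')$ be as in Proposition 7. Then $S_{q,z}(\rho'|\sigma')-S_{q,z}(\rho|\sigma)$ has the same sign as*
$$
q(1-q)(z-1)(z^2-q^2)\big(z^2-(1-q)^2\big).\tag{6.1}
$$
*In particular, it vanishes exactly when $z\in\{1,|q|,|1-q|\}$.*

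**Proof.** Write $(a,b)=(\rho,\sigma)$ and $C=i[a,b]$, so that $\det C<0$.

Let $*$ be the antilinear Hodge star on $\Lambda^2\mathbb C^4$. It anticommutes with $J'$. Hence $\Theta=*J'$ is antiunitary, satisfies $\Theta^2=-1$, and commutes with $iJ'$. It also preserves the range of each $V_\mu$. By Definition 5, it induces an antiunitary operator with square $-1$ that commutes with $a'$ and $b'$.

Consequently, for positive functions $f,h$, the eigenvalues of $f(a')h(b')$ are doubled. We can write
$$
P(w)=\det\big(w-f(a)h(b)\big),\qquad\tilde P(w)^2=\det\big(w-f(a')h(b')\big),
$$
with $\tilde P$ monic. Both $P$ and $\tilde P$ have four positive roots, and the two sets of roots have the same product. They also have the same sum and the same sum of reciprocals. This follows from (4.5) with $x=a$ and $y=b$, which uses only statement 2 of Proposition 4. Therefore
$$
\tilde P(w)=P(w)+\Delta w^2 .
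$$

The Appendix shows that
$$
\Delta=-\det C\;\Sigma_a(f)\,\Sigma_b(h),\qquad\Sigma_a(f)=\frac{\det\big(1,\ \lambda_\mu,\ f(\lambda_\mu),\ \lambda_\mu f(\lambda_\mu)\big)_{\mu=1}^4}{\prod_{\mu<\nu}(\lambda_\nu-\lambda_\mu)}.\tag{6.2}
$$
Here $\Sigma_b$ is defined in the same way from the eigenvalues of $b$.

Take $f(\lambda)=\lambda^\alpha$ and $h(\lambda)=\lambda^\beta$. A generalized Vandermonde determinant with increasing positive nodes and exponents $e_1,\dots,e_4$ has the sign of $\prod_{i<j}(e_j-e_i)$. For the exponents $0,1,\alpha,\alpha+1$, this product is $\alpha^2(\alpha^2-1)$. Hence $\Delta$ has the sign of $(\alpha^2-1)(\beta^2-1)$.

It remains to compare the sums of the $z$-th powers of the roots. On $(0,\infty)$, the function $-P(w)/w^2$ tends to $-\infty$ at both ends. It has at most three critical points, counted with multiplicity. So the values that it attains four times, counted with multiplicity, form an interval. Thus $P+sw^2$ has four positive roots $w_i(s)$ for every $s$ between $0$ and $\Delta$. Along this path,
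$$
\frac d{ds}\sum_iw_i^z=-z\sum_i\frac{w_i^{z+1}}{\prod_{j\ne i}(w_i-w_j)} .
$$
The last sum is a third divided difference of $w^{z+1}$, so it has the sign of $z-1$.

By homogeneity, the values of $\sum_iw_i^z$ at $s=0$ and $s=\Delta$ are $\operatorname{Tr}(\rho^\alpha\sigma^\beta)^z$ and $\operatorname{Tr}(\rho'^\alpha\sigma'^\beta)^z$. Substituting in (2.4) gives (6.1). ∎

## 7 The $n$-level case and an explicit example

Lorentzian pairs exist. For $\mu,\nu=1,\dots,4$, let
$$
\rho=\tfrac1{10}\operatorname{diag}(1,2,3,4),\qquad\sigma_{\mu\mu}=\tfrac14,\qquad\sigma_{\mu\nu}=\frac i{12(\mu-\nu)}\quad(\mu\ne\nu).\tag{7.1}
$$
The matrix $\sigma$ is positive definite by diagonal dominance. The eigenvalues of $120\,i[\rho,\sigma]$ are $-3,1,1,1$.

**Proof of part 3 of the Theorem.** For $n=4$, apply Propositions 7 and 8.

For $n>4$, start from
$$
\big(\tfrac12\rho\oplus\tfrac12\rho_0,\ \tfrac12\sigma\oplus\tfrac12\rho_0\big),
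$$
where $(\rho,\sigma)$ is given by (7.1). Choose $\rho_0\in\mathcal S_{n-4}$ so that the first matrix has simple spectrum. Regard this as a framed pair over $W$, with $v_1,\dots,v_4$ in the first four coordinates and $v_\mu=0$ for $\mu>4$.

Its exterior square is the direct sum of three parts:

- the exterior square of the four-level summand;
- $n-4$ copies of that summand;
- $n-2$ copies of the commuting summand.

After division by $m$, only the first part contributes to the difference between the two values of $S_{q,z}$. By Proposition 8, this difference is nonzero.

Now replace the vanishing $v_\mu$ by small null vectors that complete $v_1,\dots,v_4$ to a basis of $W$. Define the off-diagonal entries of the second matrix by (5.1). The result is a Lorentzian pair in $\mathcal S_n\times\mathcal S_n$. By continuity, the difference is nonzero at this pair and on a neighbourhood of it. Proposition 7 completes the proof. ∎

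The exterior square of (7.1) has a simple form. Let $\tau_{\mu\nu}$ be the transposition $(\mu\,\nu)$ in the two-dimensional irreducible orthogonal representation of $\mathfrak S_4$, and put $\tau_{\mu\mu}=1_2$. Then, up to unitary equivalence,
$$
\rho'=\rho\otimes\tfrac12 1_2,\qquad\sigma'_{\mu\nu}=\tfrac12\,\sigma_{\mu\nu}\,\tau_{\mu\nu}.\tag{7.2}
$$
Indeed, in both descriptions the off-diagonal blocks are real multiples of matrices in $SU(2)$. By (A.1), their products around cycles of length two, three and four have the same traces. These traces fix the three holonomies at a vertex up to simultaneous conjugation, and so they fix the pair up to a block unitary.

**Remark 2.** The entropies $S_{1/2,z}$ satisfy the data processing inequality for $z\ge1/2$ [3]. By (6.1), they order the pairs (7.1) and (7.2) in opposite ways for $1/2<z<1$ and for $z>1$. The trace functional is multiplicative, so no channel converts any number of copies of either pair into the same number of copies of the other.

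**Remark 3.** Tensoring a pair with the maximally mixed state on $\mathbb C^{n-2}$ changes neither its tomograms nor its entropies. The two pairs in part 3 of the Theorem can therefore be placed in the same dimension.

## 8 Conclusions and outlook

We have determined which monotone metrics and which $q$-$z$-relative entropies can be recovered, at generic pairs, from single-copy probabilities alone. Two outcomes select the Kubo-Mori metric. Three outcomes give every monotone metric. The potential functions behave differently: for $n\ge4$, the ones that can be recovered are exactly those with $z\in\{1,|q|,|1-q|\}$. This list includes the Petz and sandwiched families that govern hypothesis testing, although the criterion that selects it involves only one copy.

Three questions remain open. First, we have proved the reconstruction on $\mathcal G_n$, and we do not know whether it holds at every pair. Second, the proof uses analytic continuation and gives no error bounds. An integral formula in terms of $N(0,x,y)$, extending Frenkel's, would address both points. Third, Proposition 3 reduces the description of all pairs with given generic tomograms to the study of solutions of (4.1). It would be interesting to know whether these all arise from exterior powers of the determining function.

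## Appendix: Explicit computations

We prove (6.2). For real functions $f,h$, put
$$
\mathcal D(f,h)=\tfrac12\operatorname{Tr}\big(f(a')h(b')\big)^2-\operatorname{Tr}\big(f(a)h(b)\big)^2 .
$$
For positive $f,h$, Newton's identities give $\mathcal D=-2\Delta$. The function $\mathcal D$ is a quadratic form in the four values $f_\mu=f(\lambda_\mu)$, and also in the four values of $h$.

Expand the logarithm of the identity
$$
\det\big(a'-w+\epsilon h(b')\big)=\det\big(a-w+\epsilon h(b)\big)^2
$$
to second order in $\epsilon$. Together with (4.5), this shows that $\mathcal D(f,h)=0$ whenever $f(\lambda)=c_0+c_1/(\lambda-w)$.

These $f$ are Zariski dense in the quadric $\Sigma_a(f)=0$. That quadric has rank three, so it is irreducible. Hence $\Sigma_a$ divides $\mathcal D$. The same argument applies to $h$, and therefore
$$
\mathcal D(f,h)=\kappa\,\Sigma_a(f)\,\Sigma_b(h)
$$
for a constant $\kappa$. We must show that $\kappa=2\det C$.

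For operators $X_1,\dots,X_l$ on $\mathbb C^4$, we have
$$
\operatorname{Tr}\gamma(X_1)\cdots\gamma(X_l)=\tfrac12\sum_{A\subset\{1,\dots,l\}}\big(\operatorname{Tr}X_A\operatorname{Tr}X_{A^c}-\operatorname{Tr}X_AX_{A^c}\big),
$$
where $X_A$ is the ordered product. Take $X_i=v_{\mu_i}v_{\mu_i}^*J$. These operators are traceless, and $\operatorname{Tr}X_1\cdots X_l$ equals
$$
T=C_{\mu_1\mu_2}C_{\mu_2\mu_3}\cdots C_{\mu_l\mu_1}.
$$
For $l=2,3,4$, the formula gives respectively
$$
2T,\qquad T-\overline T,\qquad T+\overline T+\det(C_{\mu_i\mu_j})_{i,j=1}^4 .
$$

Write $\lambda_{\mu\nu}=\lambda_\mu-\lambda_\nu$, and use (5.1) and (5.2). For a closed walk whose consecutive indices are distinct, we obtain
$$
\tfrac12\operatorname{Tr}b'_{\mu_1\mu_2}\cdots b'_{\mu_l\mu_1}-\operatorname{Re}\,b_{\mu_1\mu_2}\cdots b_{\mu_l\mu_1}=
\begin{cases}0,&l=2,3,\\[1mm]\dfrac{\det(C_{\mu_i\mu_j})}{2\lambda_{\mu_1\mu_2}\lambda_{\mu_2\mu_3}\lambda_{\mu_3\mu_4}\lambda_{\mu_4\mu_1}},&l=4.\end{cases}\tag{A.1}
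$$
The determinant equals $\det C$ if the four indices are distinct, and vanishes otherwise.

Now take $h(\lambda)=\lambda^2$, so that $\Sigma_b(h)=1$. The coefficient of $f_1f_3$ in $\mathcal D$ is
$$
2\Big[\tfrac12\operatorname{Tr}(b'^2)_{13}(b'^2)_{31}-|(b^2)_{13}|^2\Big].
$$
By (A.1), only the walks $1234$ and $1432$ contribute, so this coefficient equals
$$
\frac{2\det C}{\lambda_{12}\lambda_{23}\lambda_{34}\lambda_{41}} .
$$
Laplace expansion shows that the coefficient of $f_1f_3$ in $\Sigma_a(f)$ is $1/(\lambda_{12}\lambda_{23}\lambda_{34}\lambda_{41})$. Hence $\kappa=2\det C$, which proves (6.2).
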